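\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\QB}{Q_{\mathrm{Bayes}}}
\newcommand{\QP}{Q_{\mathrm{PrO}}}
\newcommand{\KLD}{\mathrm{KLD}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Predictively Oriented Posteriors Revert to the Prior\\ in Small-Noise Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disagreement between the Bayesian posterior and the predictively oriented (PrO) posterior has been proposed as evidence that an inverse problem is misspecified.
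The supporting theory lets the number $n$ of measurements grow.
We ask what happens when the measurements become more accurate, and find that the PrO posterior forgets them.
It is an exact mixture of Bayesian posteriors based on resampled data, and it never gains more than one nat per measurement.
As the noise level $\sigma$ vanishes it converges to the \emph{prior} in total variation, uniformly over datasets, for every forward model whose outputs have no atoms under the prior.
For well-conditioned linear problems with $d$ unknowns we locate the transition exactly, with no restriction on the growth of $d$.
If $n / (d \log \sigma^{-1}) \to \rho$, then a draw from the PrO posterior is asymptotically the true parameter with probability $\min\{\rho,1\}$, and a draw from the prior otherwise.
Finally, we give an explicit criterion under which the bootstrap test comparing the two posteriors has power tending to zero against a fixed model error as $\sigma \to 0$.
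\end{abstract}

\section{Introduction}
\label{sec: intro}

An inverse problem can be made more informative in two ways:
\begin{enumerate}
\item \emph{More data}: The number $n$ of measurements is increased.
\item \emph{Better data}: The noise level $\sigma$ of each measurement is reduced.
\end{enumerate}
The second is a standard asymptotic regime for inverse problems \citep{stuart2010}, where the number of sensors is often limited.
For Bayesian inference with Gaussian noise the two are interchangeable, since repeating every measurement $m$ times is equivalent to dividing $\sigma^2$ by $m$.

The \emph{predictively oriented} (PrO) posterior $\QP$ \citep{lai2024,shen2025,mclatchie2025} is obtained by scoring a mixture of the model, with a relative entropy penalty on the mixing distribution.
\citet{liu2025} proposed to diagnose misspecification in inverse problems by comparing $\QP$ with the Bayesian posterior $\QB$, either visually or through a bootstrap test.
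Their rationale is that both should approach the true parameter when the model is correct.
The available guarantees are upper bounds on predictive error for a fixed model, which become informative as $n \to \infty$ \citep{mclatchie2025,mclatchie2026,javeed2026}.
Yet the tomography problem of \citet{liu2025} has $256$ measurements, $441$ unknowns and $2\%$ noise, so its data are accurate and few.

This paper asks \emph{whether the PrO posterior can learn from accurate data, and how many accurate measurements it needs}.
To our knowledge this question has not been studied.
The nearest observation is that of \citet{lau2026}, who note that fitting $\sigma$ and $\QP$ to the same data drives $\sigma$ to zero through interpolation.
We establish the following:
\begin{itemize}
\item \emph{One nat per measurement:} For any bounded positive likelihood, $\QP$ is a mixture of Bayesian posteriors based on resampled datasets, and its divergence from the prior $Q_0$ is at most $n$.
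In linear Gaussian problems the same representation shows that $\QP$ is at least as dispersed as $\QB$ for every dataset.
\item \emph{Reversion to the prior:} For fixed $n$, $\QP \to Q_0$ in total variation as $\sigma \to 0$.
The forward model can be nonlinear and infinite-dimensional, and it can be well-specified.
\item \emph{A sharp threshold:} For well-specified and well-conditioned linear problems of any dimension $d$, if $n / (d \log \sigma^{-1}) \to \rho \leq 1$ then $\QP$ is asymptotically $\rho \, \delta_{\theta_\star} + (1-\rho) Q_0$, where $\theta_\star$ is the true parameter.
Concentration thus takes $d \log \sigma^{-1}$ measurements, whereas $2d$ suffice for $\QB$.
\item \emph{Loss of power:} Misspecification can move $\QP$ \emph{towards} $\QB$.
For large fixed $n$, the power of the test of \citet{liu2025} tends to zero or one as $\sigma \to 0$ according to the sign of an explicit quantity.
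\end{itemize}

\noindent Section \ref{sec: methods} treats general models, Section \ref{sec: linear} treats linear inverse problems, and Section \ref{sec: discuss} discusses implications and limitations.
All proofs are in the Appendix.

\section{Methods}
\label{sec: methods}

After fixing notation in Section \ref{sec: setup}, we introduce our main tool in Section \ref{sec: resample} and apply it to the small-noise limit in Section \ref{sec: revert}.

\subsection{The Two Posteriors}
\label{sec: setup}

Let $Q_0$ be a prior on a measurable space $\Theta$, and let $\{(x_i,y_i)\}_{i=1}^n$ be the dataset.
We assume throughout that each likelihood term $\theta \mapsto p_\theta(y_i|x_i)$ is measurable, positive and bounded.
Write $p_Q(y|x) := \int p_\theta(y|x) \dd Q(\theta)$, and let $\KLD$ denote the Kullback--Leibler divergence.
Fix a learning rate $\lambda > 0$.
The value $\lambda = 1$, used in Section \ref{sec: intro}, is the default in \citet{liu2025} and \citet{lau2026}.

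\paragraph{Bayesian Posteriors}
For $k \in [0,\infty)^n$, let
\begin{align*}
\mathrm{d}Q^{(k)}(\theta) \propto \prod_{i=1}^n p_\theta(y_i|x_i)^{k_i} \dd Q_0(\theta)
\end{align*}
be the posterior in which the $i$th measurement is counted $k_i$ times.
Thus $Q^{(0)} = Q_0$, and we set $\QB := Q^{(1/\lambda,\dots,1/\lambda)}$.

\paragraph{PrO Posterior}
The PrO posterior is
\begin{align*}
\QP := \argmin_Q \mathcal{J}(Q), \qquad \mathcal{J}(Q) := - \sum_{i=1}^n \log p_Q(y_i|x_i) + \lambda \, \KLD(Q \| Q_0) .
\end{align*}
It is known to take the exponential form
\begin{align}
\frac{\mathrm{d}\QP}{\mathrm{d}Q_0} = \frac{e^{W}}{Z}, \qquad W := \sum_{i=1}^n w_i, \qquad w_i(\theta) := \frac{p_\theta(y_i|x_i)}{\lambda \, p_{\QP}(y_i|x_i)} , \label{eq: fixed point}
\end{align}
where $Z$ is a normalising constant \citep[see][]{mclatchie2025,liu2025,javeed2026}.
For completeness, existence, uniqueness and \eqref{eq: fixed point} are verified in Appendix \ref{app: resample}.

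\subsection{A Resampling Representation}
\label{sec: resample}

Draw $\theta \sim \QP$ and, given $\theta$, draw independent counts $K_i \sim \mathrm{Poisson}(w_i(\theta))$.
We regard $K = (K_1,\dots,K_n)$ as a resampled dataset.
Unless stated otherwise, $\P$ and $\E$ refer to $(\theta,K)$ with the data held fixed.
Let $\mathrm{ent}(q) := -q \log q - (1-q)\log(1-q) \leq \log 2$.
Appendix \ref{app: resample} proves the next two results.

\begin{theorem}[One nat per measurement] \label{thm: resample}
The law of $\theta$ given $K$ is $Q^{(K)}$, and $\E[K_i] = 1/\lambda$ for each $i$.
Hence
\begin{align*}
\QP = \E \big[ Q^{(K)} \big], \qquad \QB = Q^{(\E[K])} .
\end{align*}
Moreover $\P(K = 0) = 1/Z$ and
\begin{align}
\KLD(\QP \| Q_0) = \frac{n}{\lambda} + \log \P(K=0) \leq \frac{n}{\lambda} . \label{eq: nat}
\end{align}
In particular, if $0 < Q_0(B) < 1$ then $q := \QP(B)$ satisfies
\begin{align}
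q \leq \frac{n/\lambda + \mathrm{ent}(q)}{\log (1/Q_0(B))} . \label{eq: mass}
\end{align}
\end{theorem}

\noindent The bound \eqref{eq: mass} involves neither the dimension nor the noise level.
If a credible set for $\QB$ has prior probability $e^{-I}$ with $I \gg n/\lambda$, then $\QP$ assigns it almost no mass, whether or not the model is correct.

\begin{remark}[Related constructions]
Poisson auxiliary variables are a familiar device in Monte Carlo \citep[e.g.][]{zhang2019}.
For finite-particle approximations of $\QP$, \citet[][Proposition 1]{mclatchie2026} and \citet{lau2026} use multinomial counts to build Gibbs samplers, and $K$ is the analogue of those counts for the exact posterior.
The mixture $\E[Q^{(K)}]$ also resembles a bagged posterior \citep{buhlmann2014,huggins2024}.
The difference is that here the law of $K$ depends on the data.
Our remaining asymptotic results come from determining this law, which can be very far from that of a bootstrap.
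\end{remark}

From now on we consider the Gaussian regression model
\begin{align}
p_\theta(y_i|x_i) = \frac{1}{\sqrt{2\pi\sigma^2}} \exp\left( - \frac{(y_i - f_\theta(x_i))^2}{2\sigma^2} \right), \qquad L := \log \frac{1}{\sigma} . \label{eq: model}
\end{align}

\begin{corollary}[$\QP$ is more dispersed than $\QB$] \label{cor: convex}
Let $Q_0$ be a non-degenerate Gaussian on $\R^d$, and let each $f_\theta(x_i)$ be linear in $\theta$.
Let $\theta \sim \QP$ and $\theta' \sim \QB$.
Then, for every dataset and every convex $\phi : \R^d \to \R$,
\begin{align*}
\E[ \phi(\theta - \E\theta) ] \geq \E[ \phi(\theta' - \E\theta') ] .
\end{align*}
In particular $\mathrm{Cov}(\QP) \succeq \mathrm{Cov}(\QB)$.
\end{corollary}

\noindent \citet{liu2025} report a region of their misspecified reconstruction where $\QB$ has the larger standard deviation.
By Corollary \ref{cor: convex} (which covers unequal noise levels after rescaling), misspecification alone cannot produce this.
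Nonlinearity, the non-Gaussian prior or the particle approximation must play a part.

\subsection{Reversion to the Prior}
\label{sec: revert}

When the noise is small, each measurement still appears in $K$ an average of $1/\lambda$ times, but $K$ is almost always empty.
This is shown in Appendix \ref{app: revert}:

\begin{theorem}[Small-noise limit] \label{thm: revert}
Fix $n$, $Q_0$, the covariates and the forward model in \eqref{eq: model}.
Assume that, for each $i$, the law of $f_\theta(x_i)$ under $Q_0$ has no atoms.
Then, as $\sigma \to 0$ and uniformly over $y \in \R^n$,
\begin{align*}
\sup_B |\QP(B) - Q_0(B)| \leq \P(K \neq 0) \to 0, \qquad \KLD(\QP \| Q_0) \to \frac{n}{\lambda} .
\end{align*}
If these laws have bounded densities, then $\P(K \neq 0) \leq (n/\lambda + o(1)) / L$, again uniformly.
\end{theorem}

\noindent Thus the bound in \eqref{eq: nat} is sharp.
For $\lambda = 1$ the final bound is also attained; see \eqref{eq: singletons}.
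The mechanism can be seen informally when $n = \lambda = 1$.
Moving mass $\epsilon$ onto parameters that fit the measurement earns $\log \epsilon$, up to a constant, and costs about $\epsilon L$ in relative entropy.
The best choice is $\epsilon = 1/L$, and the remaining mass stays where the prior put it.

\begin{remark}[Averaging repeated measurements]
Replacing $m$ repeats of each measurement by their mean leaves $\QB$ unchanged, by sufficiency.
Theorem \ref{thm: revert} shows that the same preprocessing sends $\QP$ to the prior as $m \to \infty$.
\end{remark}

\section{Assessment for Linear Inverse Problems}
\label{sec: linear}

In this section $Q_0 = \N(0,I_d)$ and $f_\theta(x_i) = a_i^\top \theta$.
Let $A$ be the matrix with rows $a_i^\top$.
For $s \subseteq \{1,\dots,n\}$, let $A_s$ consist of the rows indexed by $s$, and let $\Pi_s$ be the orthogonal projection onto their span.
Let $\varsigma(A_s)$ be the smallest of the $\min\{|s|,d\}$ singular values of $A_s$.
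Section \ref{sec: threshold} considers well-specified models and Section \ref{sec: test} misspecified ones.

\subsection{How Many Measurements Are Needed?}
\label{sec: threshold}

Consider a sequence of problems with $\sigma \to 0$ and data $y = A\theta_\star + \sigma z$.
All of $d$, $n$, $A$, $\theta_\star$ and $z$ may depend on $\sigma$.
In particular, $d$ may be fixed or may grow arbitrarily fast.
Our main result is proved in Appendix \ref{app: threshold}:

\begin{theorem}[Sharp threshold] \label{thm: threshold}
Let $n/(\lambda d L) \to \rho \in [0,\infty)$.
Assume that, for some constant $c \geq 1$:
\begin{enumerate}
\item[(i)] \emph{Signal and noise:} $\|\theta_\star\|^2 \leq c d$ and $\sum_{i=1}^n e^{z_i^2/4} \leq c d L$.
\item[(ii)] \emph{Conditioning:} $\max_i \|a_i\| \leq L^c$, and $\varsigma(A_s) \geq L^{-c}$ whenever $1 \leq |s| \leq \lceil d/2 \rceil$ or $|s| = 2d$.
\item[(iii)] \emph{Incoherence:} $\max \{ \|\Pi_s \theta_\star\|^2 / d : |s| \leq 2 d L^{-1/6} \} \to 0$.
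\end{enumerate}
Then $\theta \sim \QP$ can be coupled with $\xi \sim Q_0$ and with $\beta \in \{0,1\}$, independent of $\xi$, so that
\begin{align*}
\P(\beta = 1) \to \min\{\rho,1\}, \qquad \frac{1}{\sqrt{d}} \big\| \theta - \beta \theta_\star - (1-\beta) \xi \big\| \stackrel{p}{\to} 0 .
\end{align*}
By contrast, if $n \geq 2d$ then $\int \|\theta - \theta_\star\|^2 \dd\QB = o(d)$ and $\KLD(\QB \| Q_0) = (1+o(1)) d L$.
\end{theorem}

\noindent For fixed $d$ and $\theta_\star$ and $\rho \leq 1$, this says that $\QP$ converges weakly to $\rho \, \delta_{\theta_\star} + (1-\rho) Q_0$.
The upper bound on the weight of $\theta_\star$ comes from \eqref{eq: mass}.
Most of the work lies in showing that $\QP$ attains this bound and leaves its remaining mass at the prior.
For instance, it does not learn a fraction $\rho$ of the coordinates, nor all coordinates to accuracy $\sigma^\rho$, although each would use the same relative entropy to first order.

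The assumptions hold for random designs, as verified in Appendix \ref{app: design}:

\begin{proposition}[Gaussian designs] \label{prop: design}
Let $a_i \sim \N(0,I_d/d)$ and $z_i \sim \N(0,1)$ be independent.
Let $n = O(dL)$, and let $\theta_\star$ be deterministic with $\|\theta_\star\|^2 = O(d)$.
Then, for a suitable $c$, (i) and (ii) hold with probability tending to one, and (iii) holds in probability.
\end{proposition}

\begin{remark}[Sensitivity to the learning rate] \label{rem: rate}
\citet{liu2025} found their $p$-values to depend little on $\lambda$ in low-dimensional simulations.
In the regime of Theorem \ref{thm: threshold} the posterior itself depends on $\lambda$ at first order.
When $n \geq 2d$, it concentrates at $\theta_\star$ if and only if $\lambda \leq \lim n / \KLD(\QB \| Q_0)$.
This ratio is determined by the Bayesian analysis alone.
\end{remark}

\subsection{Power of the Misspecification Test}
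\label{sec: test}

The results above show that a large gap between the two posteriors need not indicate misspecification.
One might hope that calibration by simulation corrects for this.
Take $\lambda = 1$.
The statistic of \citet{liu2025} is
\begin{align*}
\T(y) := \frac{1}{n} \sum_{i=1}^n \mathrm{MMD}_\kappa^2 \big( P_{\QP}(\cdot|x_i), P_{\QB}(\cdot|x_i) \big) ,
\end{align*}
where $P_Q$ has density $p_Q$ and MMD is the maximum mean discrepancy.
We take $\kappa(u,v) = \exp(-(u-v)^2/(2\ell^2))$ with a fixed lengthscale $\ell$, as in their theory.
Writing $\theta_\sigma$ for the mean of $\QB$, their bootstrap $p$-value (with infinitely many replicates) is
\begin{align*}
\hat{p}_\sigma := \Pr_{z \sim \N(0,I_n)} \big( \T(A\theta_\sigma + \sigma z) \geq \T(y) \big) .
\end{align*}

Fix $n > d$, a matrix $A$ of rank $d$, and noise-free data $\bar{y} \in \R^n$ with least squares solution $\hat\theta$.
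Let $\mathcal{H}_\kappa$ be the Hilbert space reproduced by $\kappa$, and equip $\mathcal{H}_\kappa^n$ with the average of the $n$ inner products.
Define $\Phi(\theta) := (\kappa(a_j^\top\theta,\cdot))_{j=1}^n$ and $m(Q) := \int \Phi \dd Q$, and set
\begin{gather*}
m_0 := m(Q_0), \qquad m_i := m\big( Q_0(\,\cdot \mid a_i^\top\theta = \bar{y}_i) \big), \qquad \hat{m} := \Phi(\hat\theta), \\
\Psi := \frac{d}{n} \sum_{i=1}^n \langle m_0 - \hat{m}, m_0 - m_i \rangle - \|m_0 - \hat{m}\|^2 .
\end{gather*}
In words, $\Psi > 0$ when a single exact measurement moves the prior predictive, on average, more than a fraction $1/d$ of the way to the fitted predictive.
Appendix \ref{app: test} shows that this sign decides the outcome of the test:

\begin{theorem}[Small-noise $p$-value] \label{thm: test}
Assume that:
\begin{enumerate}
\item[(i)] \emph{Design:} Any $d$ rows of $A$ are linearly independent.
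\item[(ii)] \emph{Model error:} No $\theta$ satisfies more than $d$ of the equations $a_i^\top \theta = \bar{y}_i$.
\end{enumerate}
Let $y = \bar{y} + \sigma \bar{z}$ for any fixed $\bar{z} \in \R^n$.
Then, for an absolute constant $C$,
\begin{align*}
\liminf_{\sigma \to 0} \hat{p}_\sigma \geq 1 - \frac{C d^2}{\sqrt{n} \, |\Psi|^{3/2}} \quad \text{if } \Psi > 0, \qquad
\limsup_{\sigma \to 0} \hat{p}_\sigma \leq \frac{C d^2}{\sqrt{n} \, |\Psi|^{3/2}} \quad \text{if } \Psi < 0 .
\end{align*}
\end{theorem}

\noindent Assumption (ii) holds for Lebesgue-almost every $\bar{y}$, and it implies that the classical $\chi^2$ test on the residuals has power tending to one.
Nevertheless, if $\Psi > 0$ and the first bound exceeds the significance level, the bootstrap test eventually accepts the model for every $\bar{z}$.
Its power then tends to zero by dominated convergence.
The next two remarks show that $\Psi > 0$ occurs naturally.

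\begin{remark}[A straight line fitted to a parabola]
Take the third test problem of \citet{liu2025}, with $a_i = (1,x_i)^\top$ and $\bar{y}_i = 5 + 3x_i + 2x_i^2$, but with distinct covariates in $[-b,b]$.
Both assumptions hold, since a line meets a parabola at most twice.
Let $b \to 0$.
The fitted values tend to $5$ in mean square, because least squares is an orthogonal projection that fixes constants.
Under $Q_0(\,\cdot \mid a_i^\top\theta = \bar{y}_i)$ we also have $a_j^\top\theta = \bar{y}_i + (x_j - x_i)\theta_2 \to 5$ in mean square.
Hence $\max_i \|m_i - \hat{m}\| \to 0$ and $\Psi \to \mathrm{MMD}_\kappa^2(\N(0,1),\delta_5) > 0$, uniformly in $n$ and the covariates.
So for all sufficiently small $b$ and large $n$, the power tends to zero as $\sigma \to 0$.
\end{remark}

\begin{remark}[Anisotropic designs]
Suppose that $\|a_i\| = 1$ for all $i$, and let $G := A^\top A/n$, so that $\mathrm{tr}\, G = 1$.
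Expanding $\kappa$ to second order and using $A^\top \bar{y}/n = G\hat\theta$ gives
\begin{align*}
\lim_{\ell \to \infty} \ell^2 \Psi = d \, \hat\theta^\top G^2 \hat\theta - \hat\theta^\top G \hat\theta .
\end{align*}
The average of this expression over $\hat\theta \sim Q_0$ is $d \, \mathrm{tr}(G^2) - 1$, which is positive unless $G = I_d/d$.
\end{remark}

\section{Discussion}
\label{sec: discuss}

For the PrO posterior, better data are no substitute for more data.
Its information gain is capped by $n/\lambda$.
In the settings we analysed, once the data carry more information than this, it returns part of its mass to the prior.
Before reading a difference between $\QP$ and $\QB$ as model error, it is therefore worth comparing $\KLD(\QB\|Q_0)$ with $n/\lambda$.
Theorem \ref{thm: test} also suggests treating unusually \emph{small} values of $\T$ as evidence against the model, although we have not studied the level of a two-sided test.

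Our results concern the exact posteriors under the logarithmic score.
We ran no experiments and make no claim about particle approximations.
The limits are approached at logarithmic rates, so at moderate noise levels the finite-sample statements of Theorem \ref{thm: resample} and Corollary \ref{cor: convex} are the ones that apply directly.
Theorem \ref{thm: threshold} requires a linear and well-conditioned problem.
For ill-posed problems with growing $n$ the bound \eqref{eq: mass} still holds, but the limiting form of $\QP$ remains open.

\newpage
\appendix

\section{Proofs}

Appendices \ref{app: resample} and \ref{app: revert} prove the results of Section \ref{sec: methods}.
Appendix \ref{app: prelim} collects estimates for linear models, which are then used in Appendices \ref{app: threshold} and \ref{app: test}.
Random designs are treated in Appendix \ref{app: design}.

\paragraph{Additional Notation}
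Write $Q(g) := \int g \dd Q$.
Let $g_i(\theta)$ be a constant multiple of $p_\theta(y_i|x_i)$; under \eqref{eq: model} we take $g_i(\theta) := \exp(-(y_i - f_\theta(x_i))^2/(2\sigma^2)) \leq 1$.
Then $w_i = h_i g_i$ with $h_i := 1/(\lambda \QP(g_i))$.
Let $\pi(k) := \P(K = k)$, and let $S := \{i : K_i > 0\}$ be the set of measurements that appear in the resampled dataset.

\subsection{Proof of Theorem \ref{thm: resample} and Corollary \ref{cor: convex}}
\label{app: resample}

\begin{proof}[Proof of Theorem \ref{thm: resample}]
We first verify \eqref{eq: fixed point}, using the dual problem of \citet[][Corollary 4.5]{javeed2026}.
For $h \in (0,\infty)^n$ let $F(h) := \lambda^{-1} \sum_i \log h_i - \log Q_0(e^{\sum_i h_i g_i})$.
Jensen's inequality gives $F(h) \leq \sum_i \{\lambda^{-1} \log h_i - h_i Q_0(g_i)\}$, so the smooth function $F$ has a maximiser $h$.
Let $\mathrm{d}Q \propto e^{\sum_i h_i g_i} \dd Q_0$.
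Stationarity of $F$ gives $h_i Q(g_i) = 1/\lambda$.
Hence, for any distribution $R$,
\begin{align*}
\mathcal{J}(R) - \mathcal{J}(Q) = \lambda \, \KLD(R\|Q) + \sum_{i=1}^n \left\{ \frac{R(g_i)}{Q(g_i)} - 1 - \log \frac{R(g_i)}{Q(g_i)} \right\} ,
\end{align*}
which is positive unless $R = Q$.
So $Q = \QP$ and \eqref{eq: fixed point} holds.

In the joint law of $(\theta,K)$, the factor $e^W$ cancels the Poisson normalising constants:
\begin{align}
\P(\theta \in \mathrm{d}\vartheta, K = k) = \frac{1}{Z} \prod_{i=1}^n \frac{h_i^{k_i} g_i(\vartheta)^{k_i}}{k_i!} \dd Q_0(\vartheta) . \label{eq: joint}
\end{align}
Thus $\theta$ has law $Q^{(K)}$ given $K$, and $\pi(0) = 1/Z$.
Also $\E[K_i] = \QP(w_i) = 1/\lambda$, so $\KLD(\QP\|Q_0) = \QP(W) - \log Z = n/\lambda - \log Z$, which is \eqref{eq: nat}.
Finally, the data processing inequality for the partition $\{B,B^c\}$ gives $\KLD(\QP\|Q_0) \geq q \log(1/Q_0(B)) - \mathrm{ent}(q)$, which yields \eqref{eq: mass}.
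\end{proof}

For later use, Jensen's inequality and the non-negativity of $\KLD(\QP\|Q_0)$ give
\begin{align}
Q_0(W) \leq \log Z \leq n/\lambda = \E[W] . \label{eq: logZ}
\end{align}

\begin{proof}[Proof of Corollary \ref{cor: convex}]
Here $Q^{(k)} = \N(\mu_k,\Sigma_k)$, with $\Sigma_k^{-1}$ affine in $k$.
Let $\Sigma$ be the covariance of $\QB$, and let $X := \Sigma^{1/2} \Sigma_K^{-1} \Sigma^{1/2}$.
Then $\E[X] = I_d$ by Theorem \ref{thm: resample}, and $X^{-1}$ is bounded because $\Sigma_K \preceq \Sigma_0$.
We may write $\theta = \mu_K + \Sigma^{1/2} X^{-1/2} \xi$, with $\xi \sim \N(0,I_d)$ independent of $K$.
Note that $\theta$ is integrable, since $\mathrm{d}\QP/\mathrm{d}Q_0$ is bounded.
The scalar inequality $x^{-1/2} \geq (3-x)/2$ gives $Y := \E[X^{-1/2}] \succeq I_d$, and so $Y^2 \succeq I_d$.
Now
\begin{align*}
\E[\theta - \E\theta \mid \xi] = \Sigma^{1/2} Y \xi \sim \N(0, \Sigma^{1/2} Y^2 \Sigma^{1/2}) ,
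\end{align*}
which is the law of $\theta' - \E\theta'$ plus an independent centred Gaussian.
Two applications of the conditional Jensen inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm: revert}}
\label{app: revert}

\begin{proof}
Let $\omega(t) := \max_i \sup_u Q_0(u \leq f_\theta(x_i) \leq u + t)$.
A continuous distribution function is uniformly continuous, so $\omega(t) \to 0$ as $t \to 0$.
For $\sigma < 1$, choose $r_i \geq 0$ such that $Q_0(|f_\theta(x_i) - y_i| \leq r_i) = \sigma$.
Then $Q_0(g_i) \geq \sigma e^{-r_i^2/(2\sigma^2)}$.
Put $t := 2\sigma\sqrt{L}$ and
\begin{align*}
B := \bigcup_{i=1}^n \{ \theta : |f_\theta(x_i) - y_i| \leq r_i + t \}, \qquad \text{so that} \quad Q_0(B) \leq n (\sigma + 2\omega(t)) \to 0 .
\end{align*}
Outside $B$ we have $g_i \leq \sigma^2 e^{-r_i^2/(2\sigma^2)} \leq \sigma Q_0(g_i)$ for each $i$.
By \eqref{eq: logZ} it follows that $W \leq \sigma Q_0(W) \leq \sigma n/\lambda$ outside $B$.
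Therefore
\begin{align*}
\P(K \neq 0) = \QP(1 - e^{-W}) \leq \QP(B) + \sigma n/\lambda ,
\end{align*}
and $\QP(B) \to 0$ by \eqref{eq: mass}.
None of these bounds depends on $y$.
The first two claims now follow from Theorem \ref{thm: resample}, since $Q^{(0)} = Q_0$.
If the densities are bounded, then $\omega(t) = O(t)$ and $\log(1/Q_0(B)) \geq L - O(\log L)$.
As $\mathrm{ent}(\QP(B)) \to 0$, the last claim follows from \eqref{eq: mass}.
\end{proof}

\subsection{Preliminary Results for Linear Models}
\label{app: prelim}

In the setting of Section \ref{sec: linear}, $Q^{(k)} = \N(\mu_k,\Sigma_k)$ with $\Sigma_k^{-1} = I_d + \sigma^{-2} \sum_i k_i a_i a_i^\top$.
If $k$ has support $s$, then $I_d - \Pi_s \preceq \Sigma_k \preceq I_d$.
The mean $\mu_k$ minimises $\|\vartheta\|^2 + \sigma^{-2} \sum_i k_i (y_i - a_i^\top\vartheta)^2$.
When the rows of $A_s$ are independent, comparison with the minimum-norm interpolant $A_s^+ y_s$ therefore gives
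\begin{align}
\|\mu_k\| \leq \|A_s^+ y_s\| . \label{eq: mean}
\end{align}
Also, since $\P(i \in S \mid \theta) \leq w_i(\theta)$,
\begin{align}
\P\big( i \in S, \ |y_i - a_i^\top\theta| > \sigma L \big) \leq \min\{1, h_i e^{-L^2/2}\} \leq h_i^{1/3} e^{-L^2/6} . \label{eq: residual}
\end{align}
The weights $h_i$ are defined only implicitly.
The first proposition controls them on average.

\begin{proposition}[Size of the weights] \label{prop: weights}
Let $L \geq 1$ and $\max_i \|a_i\| \leq L^c$.
Then, for all $\vartheta \in \R^d$,
\begin{align}
W(\vartheta) \leq (1 + L^{-2}) \left\{ \log Z + \tfrac{1}{2}\|\vartheta\|^2 + dL + (c+1) d \log L \right\} . \label{eq: pointwise}
\end{align}
Further, if $y = A\vartheta + \sigma z$ and $\zeta := \sum_i e^{z_i^2/4}$, then $\sum_i h_i^{1/3} \leq W(\vartheta)^{1/3} \zeta^{2/3}$.
\end{proposition}
\begin{proof}
Let $R := \N(\vartheta, r^2 I_d)$ with $r := \sigma L^{-c-1} \leq 1$.
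Then $\KLD(R\|Q_0) \leq \frac12 \|\vartheta\|^2 + d\log(1/r)$.
With $\nu_i := r^2\|a_i\|^2/\sigma^2 \leq L^{-2}$, a Gaussian integral gives
\begin{align*}
R(g_i) = (1+\nu_i)^{-1/2} g_i(\vartheta)^{1/(1+\nu_i)} \geq g_i(\vartheta)/(1+L^{-2}) .
\end{align*}
Since $\KLD(R\|\QP) \geq 0$, we have $R(W) \leq \log Z + \KLD(R\|Q_0)$, and \eqref{eq: pointwise} follows.
The second claim is H\"older's inequality applied to $h_i^{1/3} = w_i(\vartheta)^{1/3} (e^{z_i^2/4})^{2/3}$.
\end{proof}

Next we bound the probability of each value of $S$, much as one expands over pinned sites in interface models \citep[see][]{velenik2006}.
Because the weights are unequal, some indices must be set aside first.
Given $\tau > 0$, define the set of \emph{heavy} indices
\begin{align*}
H := \{ i : (2h_i)^{K_i} / K_i! > e^\tau \} \subseteq S .
\end{align*}

\begin{proposition}[Heavy and light indices] \label{prop: heavy}
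We have $\E|H| \leq 12 \lambda^{-1} \tau^{-4/3} \sum_i h_i^{1/3}$.
Further, let $s$ and $t$ be disjoint, and let $\emptyset \neq s' \subseteq s$ be such that the rows of $A_{t \cup s'}$ are linearly independent.
Then
\begin{align}
\P(H = t, \ S \setminus H = s) \leq \P(H = t) \, e^{\tau|s|} \left( \frac{\sigma}{\varsigma(A_{t \cup s'})} \right)^{|s'|} . \label{eq: light}
\end{align}
\end{proposition}
\begin{proof}
If $i \in H$, the inequalities $k! \geq (k/e)^k$ and $\log x \leq 4x^{1/4}$ give
\begin{align*}
\tau < K_i \log(2eh_i/K_i) \leq 4 K_i^{3/4} (2eh_i)^{1/4} .
\end{align*}
Thus $K_i > (\tau/4)^{4/3} (2eh_i)^{-1/3}$.
The first claim follows from Markov's inequality, because $\E[K_i] = 1/\lambda$ and $4^{4/3}(2e)^{1/3} < 12$.

Now let $k$ be a value of $K$ for which $H = t$ and $S \setminus H = s$.
Let $k'$ agree with $k$ on $t$ and vanish elsewhere.
From \eqref{eq: joint} and $g_i \leq 1$,
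\begin{align*}
\pi(k) = \pi(k') \, Q^{(k')}\Big( \prod_{i \in s} g_i^{k_i} \Big) \prod_{i \in s} \frac{h_i^{k_i}}{k_i!}
\leq \pi(k') \, Q^{(k')}\Big( \prod_{i \in s'} g_i \Big) \prod_{i \in s} e^\tau 2^{-k_i} .
\end{align*}
Write $\varsigma := \varsigma(A_{t \cup s'})$.
For any $u$, we have $\|(I_d - \Pi_t) A_{s'}^\top u\| = \min_v \|A_{s'}^\top u + A_t^\top v\| \geq \varsigma \|u\|$.
So, under $Q^{(k')}$, the Gaussian vector $A_{s'}\theta$ has covariance at least $\varsigma^2 I$, and density at most $(2\pi\varsigma^2)^{-|s'|/2}$.
Hence $Q^{(k')}(\prod_{i \in s'} g_i) \leq (\sigma/\varsigma)^{|s'|}$.
Sum over $k_i \geq 1$ for $i \in s$, and then over $k'$.
The sum of $\pi(k')$ is at most $\P(H = t)$, which proves \eqref{eq: light}.
\end{proof}

\subsection{Proof of Theorem \ref{thm: threshold}}
\label{app: threshold}

\begin{proof}
Put $\eta := L^{-1/6}$ and define
\begin{align*}
E_0 := \{|S| \leq 2\eta d\}, \qquad E_1 := \{|S| > 4d\}, \qquad \beta := \one_{E_1}, \qquad \xi := \Sigma_K^{-1/2}(\theta - \mu_K) .
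\end{align*}
Then $\xi \sim Q_0$ is independent of $K$, and hence of $\beta$.
Throughout, $\sigma$ is sufficiently small, and implied constants depend only on $c$, $\lambda$ and $\rho$.
There are six steps.

\smallskip
\noindent \textit{Step 1: Uniform integrability.}
By \eqref{eq: logZ}, $\log Z = O(dL)$.
Proposition \ref{prop: weights} at $\vartheta = \theta_\star$, together with (i), then gives
\begin{align}
\sum_{i=1}^n h_i^{1/3} = O(dL) . \label{eq: third}
\end{align}
For any event $E$ we have $\E[w_i \one_E] \leq \min\{1/\lambda, h_i \P(E)\} \leq \lambda^{-2/3} (h_i \P(E))^{1/3}$.
Summing over $i$,
\begin{align}
\E[W \one_E] = O\big( dL \, \P(E)^{1/3} \big) . \label{eq: UI}
\end{align}

\smallskip
\noindent \textit{Step 2: The resampled dataset is either small or large.}
Apply Proposition \ref{prop: heavy} with $\tau := L^{9/10}$.
By \eqref{eq: third}, $\E|H| = O(dL^{-1/5})$, so $\P(|H| > \eta d) \to 0$.
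Suppose that $|t| \leq \eta d$ and $|s| = j \in (\eta d, 4d]$.
Choose $s' \subseteq s$ of size $\lceil j/16 \rceil$.
Then $|t| + |s'| \leq \lceil \eta d + d/4 \rceil \leq \lceil d/2 \rceil$, so (ii) applies to $t \cup s'$.
There are at most $(en/j)^j \leq (en/(\eta d))^j$ choices of $s$, and $n/(\eta d) = O(L^{7/6})$.
Summing \eqref{eq: light} over $s$ and $t$ gives
\begin{align*}
\P\big( |H| \leq \eta d, \ \eta d < |S \setminus H| \leq 4d \big) \leq \sum_{j \geq 1} \Big\{ O(L^{7/6}) \, e^{L^{9/10}} (e^{-L} L^c)^{1/16} \Big\}^j \to 0 .
\end{align*}
Therefore $\P(E_0 \cup E_1) \to 1$.

\smallskip
\noindent \textit{Step 3: A large dataset recovers $\theta_\star$.}
By \eqref{eq: residual}, \eqref{eq: third} and Markov's inequality, with probability tending to one at most $d$ indices $i \in S$ have $|y_i - a_i^\top\theta| > \sigma L$.
By (i), at most $cdLe^{-L^2/4} \leq d$ indices have $|z_i| > L$.
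On $E_1$ this leaves at least $2d$ indices with $|a_i^\top(\theta - \theta_\star)| \leq 2\sigma L$.
By (ii), $\theta$ then lies in the ball
\begin{align*}
B := \{ \vartheta : \|\vartheta - \theta_\star\| \leq 3\sqrt{d} \, \sigma L^{c+1} \} .
\end{align*}
Thus $\P(E_1, \theta \notin B) \to 0$.
A ball of radius $r\sqrt{d}$ in $\R^d$ has volume at most $(2\pi e)^{d/2} r^d$, so $Q_0(B) \leq (3\sqrt{e} \, \sigma L^{c+1})^d$.
Now \eqref{eq: mass} gives $\QP(B) \leq \rho + o(1)$, and hence
\begin{align}
\limsup \P(E_1) \leq \rho . \label{eq: upper}
\end{align}

\smallskip
\noindent \textit{Step 4: A small dataset returns the prior.}
The matrix $I_d - \Sigma_K^{1/2}$ has norm at most one and rank at most $|S|$.
Hence $\E[\|\theta - \xi\|^2 \mid K] \leq \|\mu_K\|^2 + |S|$.
On $E_0$, \eqref{eq: mean} and (ii) give
\begin{align*}
\|\mu_K\| \leq \|\Pi_S\theta_\star\| + \sigma L^c \|z\| .
\end{align*}
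This is $o(\sqrt{d})$ uniformly on $E_0$, by (iii) and because $\|z\|^2 \leq 4cdL$ by (i).
So $\E[\|\theta - \xi\|^2 \one_{E_0}] = o(d)$.
With Steps 2 and 3, this proves that $\|\theta - \beta\theta_\star - (1-\beta)\xi\|/\sqrt{d} \to 0$ in probability.

\smallskip
\noindent \textit{Step 5: The bound \eqref{eq: upper} is attained.}
We first show that $\E[W\one_{E_0}] = o(dL)$.
Let $V := \sum_i (1 - e^{-w_i(\theta)}) = \E[\,|S| \mid \theta]$.
Given $\theta$, $|S|$ is a sum of $n$ independent indicators, so $\E[(V - |S|)^2] \leq n$ and
\begin{align*}
\E[V \one_{E_0}] \leq 2\eta d + \sqrt{n} = o(dL) .
\end{align*}
Fix $M > 0$.
If $h_i \leq M$, then $w_i \leq (1+M)(1 - e^{-w_i})$.
By \eqref{eq: third} there are $O(M^{-1/3} dL)$ other indices, and each has $\E[w_i] = 1/\lambda$.
Thus $\E[W\one_{E_0}] \leq (1+M) \, o(dL) + O(M^{-1/3}dL)$.
Since $M$ is arbitrary, the claim follows.

Pass to a subsequence along which $\P(E_1) \to p$.
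It suffices to show that $p = \min\{\rho,1\}$.
If $p = 1$, this follows from \eqref{eq: upper}.
Suppose that $p < 1$, so that $\P(E_0) \to 1-p > 0$.
For any $\epsilon > 0$, the claim just proved and \eqref{eq: fixed point} give
\begin{align*}
1 - p - o(1) \leq \QP(W \leq \epsilon dL) \leq e^{\epsilon dL}/Z .
\end{align*}
Hence $\log Z = o(dL)$.
Substituting this into \eqref{eq: pointwise} yields $\sup_B W \leq (1+o(1))dL$.
Split $\E[W]$ over $E_0$, over $E_1 \cap \{\theta \in B\}$, and over the remaining event, whose probability tends to zero.
By \eqref{eq: UI},
\begin{align*}
n/\lambda = \E[W] \leq o(dL) + (p + o(1)) dL + o(dL) .
\end{align*}
So $\rho \leq p$, and \eqref{eq: upper} gives $p = \rho < 1$, as required.

\smallskip
\noindent \textit{Step 6: The Bayesian posterior.}
If $n \geq 2d$, then $A^\top A \succeq L^{-2c} I_d$ by (ii).
The covariance of $\QB$ is $\Sigma = (I_d + A^\top A/(\lambda\sigma^2))^{-1} \preceq \lambda\sigma^2 L^{2c} I_d$.
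Its mean $\mu$ satisfies
\begin{align*}
\|\mu - \theta_\star\| = \| -\Sigma\theta_\star + \sigma(\lambda\sigma^2 I_d + A^\top A)^{-1} A^\top z \| \leq \lambda\sigma^2 L^{2c}\|\theta_\star\| + \sigma L^c\|z\| = o(\sqrt{d}) .
\end{align*}
This proves the concentration of $\QB$, and shows that $\KLD(\QB\|Q_0) = \frac12 \log\det\Sigma^{-1} + O(d)$.
Each eigenvalue of $\Sigma^{-1}$ is at least $L^{-2c}/(\lambda\sigma^2)$, and their average is at most $1 + nL^{2c}/(d\lambda\sigma^2)$.
Hence $\frac12\log\det\Sigma^{-1} = dL + O(d\log L)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop: design}}
\label{app: design}

We use the following bound, due to \citet{chen2005}, in the form given by \citet[][Proposition A.3]{halko2011}.
If $\Gamma$ is a $j \times k$ matrix of independent standard normal variables with $k \geq j \geq 2$, then for all $r > 0$,
\begin{align}
\Pr(\varsigma(\Gamma) \leq r) \leq \left( \frac{e \sqrt{k} \, r}{k-j+1} \right)^{k-j+1} . \label{eq: CD}
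\end{align}
For $j = 1$ the same bound follows from the volume estimate in Step 3 above.
We also use the standard bounds $\Pr(\chi_j^2 > x) \leq 2^{j/2} e^{-x/4}$ and $\Pr(\chi_d^2 < d/2) \leq e^{-d/16}$.

\begin{proof}
Each condition is preserved when measurements are deleted.
We may therefore assume that $n = \lceil C_1 dL \rceil$ for a constant $C_1 > 0$.
Then (i) follows from the weak law of large numbers, since $e^{z_i^2/4}$ has mean $\sqrt{2}$.

For (ii), first note that $\Pr(\max_i \|a_i\|^2 > L) \leq n 2^{d/2} e^{-dL/4} \to 0$.
For each set $s$ in (ii), apply \eqref{eq: CD} to $\sqrt{d} A_s$ or its transpose.
This gives $\Pr(\varsigma(A_s) \leq L^{-5}) \leq (2eL^{-5})^{d/2}$ for large $L$.
There are at most $(en/(2d))^{2d} = (O(L))^{2d}$ such sets, so the union bound tends to zero.

Condition (iii) is trivial when $2\eta d < 1$, where $\eta = L^{-1/6}$.
Along the remaining values of $\sigma$ we have $d \to \infty$.
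For $|s| = j \leq 2\eta d$, rotation invariance shows that $\|\Pi_s\theta_\star\|^2$ is distributed as $\|\theta_\star\|^2$ times a ratio of dependent $\chi_j^2$ and $\chi_d^2$ variables.
For fixed $\epsilon > 0$, it follows that
\begin{align*}
\Pr( \|\Pi_s\theta_\star\|^2 > \epsilon\|\theta_\star\|^2 ) \leq e^{-d/16} + 2^{\eta d} e^{-\epsilon d/8} .
\end{align*}
There are at most $(en/(2\eta d))^{2\eta d} = e^{o(d)}$ such sets, so this union bound also tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm: test}}
\label{app: test}

\begin{proof}
Fix the bootstrap noise $z \in \R^n$, and put $y^* := A\theta_\sigma + \sigma z$ and $\zeta := \sum_i e^{z_i^2/4}$.
In this proof, implied constants may depend on everything except $\sigma$.

\smallskip
\noindent \textit{Step 1: Linearising the statistic.}
This step applies to both $y$ and $y^*$.
In each case $\QB$ has mean $\hat\theta + O(\sigma)$ and covariance $O(\sigma^2)$.
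The map $u \mapsto \kappa(u,\cdot)$ is bounded and Lipschitz, so $\T = \|m(\QP) - \hat{m}\|^2 + O(\sigma)$.
By Theorem \ref{thm: revert}, $Z \to 1$ and $\P(S \neq \emptyset) = O(1/L)$.
By Theorem \ref{thm: resample}, $m(\QP) - m_0 = \E[(\Phi(\theta) - m_0)\one_{S \neq \emptyset}]$.
Set $\T_0 := \|m_0 - \hat{m}\|^2$ and $\psi(\theta) := \langle m_0 - \hat{m}, m_0 - \Phi(\theta) \rangle$.
Expanding the square gives
\begin{align}
L(\T - \T_0) = -2L \, \E[\psi(\theta) \one_{S \neq \emptyset}] + o(1) . \label{eq: linearise}
\end{align}
The function $\psi$ is Lipschitz, $\psi(\hat\theta) = \T_0$, and $|\psi| \leq 2$ because $0 \leq \kappa \leq 1$.

\smallskip
\noindent \textit{Step 2: The observed data are fitted one at a time.}
Evaluating \eqref{eq: pointwise} at $\vartheta = y_i a_i/\|a_i\|^2$ gives $h_i = O(L)$.
By (ii) there is $\delta > 0$ such that, for small $\sigma$, every $\theta$ has $|y_i - a_i^\top\theta| \leq \delta$ for at most $d$ indices.
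Hence $\P(|S| > d) \leq \sum_i h_i e^{-\delta^2/(2\sigma^2)}$.
Since $\E[K_i^2] \leq 1 + h_i$, the Cauchy--Schwarz inequality also gives $\E[K_i \one_{|S| > d}] = o(1)$.

Let $k$ have support $s$, with $1 \leq |s| \leq d$.
Then $Q_0(\prod_i g_i^{k_i})$ equals $\prod_{i \in s} (\sigma\sqrt{2\pi/k_i})$ times the density of $\N(0, A_sA_s^\top + \sigma^2 \mathrm{diag}(1/k_i)_{i \in s})$ at $y_s$.
By (i), this density converges to a constant $\varphi_s > 0$, uniformly in $k$.
Summing \eqref{eq: joint} over such $k$ gives, for $i \in s$,
\begin{align*}
\P(S = s) = (\varphi_s + o(1)) \prod_{j \in s} u_j, \qquad \E[K_i \one_{S = s}] = (\varphi_s + o(1)) \, v_i \prod_{j \in s \setminus \{i\}} u_j ,
\end{align*}
where, with $X_i \sim \mathrm{Poisson}(h_i)$,
\begin{align*}
u_i := \sqrt{2\pi} \, \sigma e^{h_i} \, \E[X_i^{-1/2} \one_{X_i \geq 1}], \qquad v_i := \sqrt{2\pi} \, \sigma e^{h_i} \, \E[X_i^{1/2}] .
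\end{align*}
Since $\P(S = \{i\}) = O(1/L)$, we have $u_i = O(1/L)$.
The identity $\E[K_i] = 1$ thus reads $1 = (\varphi_{\{i\}} + o(1)) v_i + o(1)$, so $v_i \to 1/\varphi_{\{i\}}$.
This forces $h_i \to \infty$.
Concentration of the Poisson distribution then gives $v_i \sim \sqrt{2\pi h_i} \, \sigma e^{h_i}$ and $u_i \sim v_i/h_i$.
Consequently $h_i \sim L$, and
\begin{align}
\P(S = \{i\}) \sim 1/L, \qquad \P(|S| \geq 2) = O(L^{-2}) . \label{eq: singletons}
\end{align}
For $k$ with support $\{i\}$, the mean and covariance of $Q^{(k)}$ converge to those of $Q_0(\,\cdot \mid a_i^\top\theta = \bar{y}_i)$, uniformly in $k_i \geq 1$.
So \eqref{eq: linearise} gives
\begin{align}
L(\T(y) - \T_0) \to -2 \sum_{i=1}^n \langle m_0 - \hat{m}, m_0 - m_i \rangle = -\frac{2n}{d}(\T_0 + \Psi) . \label{eq: observed}
\end{align}

\smallskip
\noindent \textit{Step 3: The bootstrap data are mostly fitted together.}
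Now all quantities refer to $y^*$.
Let $p_1 := \P(0 < |S| < d)$ and $p_2 := \P(|S| \geq d)$.
Since $Z \to 1$, Proposition \ref{prop: weights} gives
\begin{align}
\sup_{\|\vartheta\|^2 \leq \sqrt{L}} W(\vartheta) \leq (d + o(1))L, \qquad \sum_{i=1}^n h_i^{1/3} \leq \{(d+o(1))L\}^{1/3} \zeta^{2/3} . \label{eq: boot weights}
\end{align}
In particular $\sup W \leq \sum_i h_i = O(L)$.
Apply Proposition \ref{prop: heavy} with $\tau := L/2$.
By \eqref{eq: light} with $t = \emptyset$ and $s' = s$, we have $\P(H = \emptyset, 0 < |S| < d) = O(\sigma^{1/2})$.
Thus $p_1 \leq \E|H| + O(\sigma^{1/2})$, and
\begin{align}
\limsup L p_1 \leq 31 \, d^{1/3} \zeta^{2/3} . \label{eq: p1}
\end{align}

By \eqref{eq: residual} and (i), there is a ball $B$ about $\hat\theta$, of radius $O(\sigma L)$, such that $\P(|S| \geq d, \theta \notin B) = o(1/L)$.
Hence $\E[\psi(\theta)\one_{|S| \geq d}] = p_2\T_0 + o(1/L)$.
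Also $\log(1/Q_0(B)) \geq (d - o(1))L$, so \eqref{eq: mass} gives first $\QP(B) \to 0$ and then $Lp_2 \leq n/d + o(1)$.

For a lower bound on $p_2$, note that $\mu_K$ is bounded on $\{0 < |S| < d\}$ by \eqref{eq: mean}, and that $\Sigma_K \preceq I_d$.
Together with the previous paragraph, this gives $\P(S \neq \emptyset, \|\theta\|^2 > \sqrt{L}) = o(1/L)$.
Moreover $\E[W\one_{S = \emptyset}] = Q_0(W)/Z \leq \log Z = o(1)$ by \eqref{eq: logZ}.
Using \eqref{eq: boot weights},
\begin{align*}
n = \E[W] \leq dL(p_1 + p_2) + o(1) .
\end{align*}
Therefore $|Lp_2 - n/d| \leq Lp_1 + o(1)$.
From \eqref{eq: linearise} and $|\psi| \leq 2$ we conclude that
\begin{align}
\Big| L(\T(y^*) - \T_0) + \frac{2n}{d}\T_0 \Big| \leq 8Lp_1 + o(1) . \label{eq: bootstrap}
\end{align}

\smallskip
\noindent \textit{Step 4: Comparing the two statistics.}
Combining \eqref{eq: observed}, \eqref{eq: p1} and \eqref{eq: bootstrap},
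\begin{align*}
\limsup_{\sigma \to 0} \Big| L\{\T(y^*) - \T(y)\} - \frac{2n}{d}\Psi \Big| \leq 248 \, d^{1/3}\zeta^{2/3} .
\end{align*}
So $\T(y^*) - \T(y)$ eventually has the sign of $\Psi$, unless $\zeta \geq d^{-2}(n|\Psi|/124)^{3/2}$.
For $z \sim \N(0,I_n)$ the mean of $\zeta$ is $\sqrt{2}\,n$.
By Markov's inequality the exceptional set has probability at most $Cd^2 n^{-1/2}|\Psi|^{-3/2}$, with $C = \sqrt{2} \cdot 124^{3/2}$.
Both claims now follow from Fatou's lemma.
\end{proof}

\end{document}
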